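# WHAT POWELL'S RESTART TEST CERTIFIES IN CONJUGATE GRADIENT METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Powell's strategy restarts a conjugate gradient (CG) method when two successive gradients are far from orthogonal. We ask what can be concluded when this test is passed. Let the objective be convex, with an $L$-Lipschitz gradient and an initial level set of diameter at most $D$, and let the stepsizes satisfy generalized Wolfe conditions with suitable fixed parameters. Suppose that the test fails $r$ times in $k$ iterations. We show that the Fletcher-Reeves and Dai-Yuan methods, with Powell's restart and a safeguard that adds at most $\log_2k$ restarts, have error $O(LD^2(r+1)/k^2)$. A test on successive gradients therefore certifies Nesterov's accelerated rate. For inexact line searches and unrestricted dimension, the order is sharp for every $r<k$. The safeguard cannot be omitted: without it, for exact line searches that always pass the test and satisfy the sufficient decrease condition with parameter $\delta<1/2$, the worst-case convergence exponent is exactly $\max\{1,2\delta/(1-\delta)\}$. The Hestenes-Stiefel and Polak-Ribière-Polyak methods, even with the safeguard, can pass every test and have error of order $LD^2/k$.

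**Key words:** *CG method, convex optimization, Powell's restart strategy, accelerated convergence, worst-case complexity*

**Mathematics Subject Classification:** *90C25, 90C30, 90C60*

## 1 Introduction

We study the problem

$$\min_{x\in\mathbb R^n}f(x),\tag{1.1}$$

where the objective and the starting point $x_1$ satisfy

**Assumption 1.1.** (i) $f$ is convex and differentiable, and $\nabla f$ is Lipschitz continuous with constant $L$;

(ii) the set $\{x:f(x)\le f(x_1)\}$ has diameter at most $D$.

Fix a minimizer $x^*$. Write $f_k=f(x_k)$, $g_k=\nabla f(x_k)$, $y_k=g_{k+1}-g_k$ and $\Delta_k=f_k-f(x^*)$. A CG method starts from $d_1=-g_1$ and computes

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_{k+1}=-g_{k+1}+\beta_kd_k.\tag{1.2}$$

The Fletcher-Reeves (FR), Dai-Yuan (DY), Polak-Ribière-Polyak (PRP) and Hestenes-Stiefel (HS) parameters are (see [8])

$$\beta_k^{FR}=\frac{\|g_{k+1}\|^2}{\|g_k\|^2},\quad \beta_k^{DY}=\frac{\|g_{k+1}\|^2}{d_k^Ty_k},\quad \beta_k^{PRP}=\frac{g_{k+1}^Ty_k}{\|g_k\|^2},\quad \beta_k^{HS}=\frac{g_{k+1}^Ty_k}{d_k^Ty_k}.\tag{1.3}$$

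Powell [14] proposed to restart whenever the test

$$|g_k^Tg_{k+1}|\le c\|g_{k+1}\|^2\tag{1.4}$$

fails, where $c\in(0,1)$ is fixed. Kou, Zhang, Ai and Liu [11] attached this test to each formula in (1.3), taking $d_{k+1}=-g_{k+1}$ after a failure. They studied the global convergence of the resulting FR\*, DY\*, PRP\* and HS\* methods and reported large numerical gains with $c=0.8$. They read (1.4) as a measure of how far the objective is from a quadratic. This suggests a question: *if the test is passed, does the method keep the speed that CG has on quadratics?*

Earlier work gives little reason to expect so. Nemirovsky and Yudin [12] showed that nonlinear CG can be slower than steepest descent on strongly convex functions. The bounds of Das Gupta, Freund, Sun and Taylor [6] for the unrestarted FR and PRP methods are weaker than that of steepest descent. The complexity bounds in [3] concern nonconvex problems and a different restart condition.

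The closest results are two certificates of acceleration due to Karimi and Vavasis. The first [9] consists of two inequalities for weighted sums over a block of iterations. It also assumes that every iteration gains as much as a gradient step. The second [10] maintains Nesterov's estimate sequence, which requires $L$ or an estimate of it. When these certificates fail, the algorithms switch to subspace minimization and to accelerated gradient steps, respectively. By comparison, (1.4) involves two gradients and no problem constants, and it tolerates a fixed loss of orthogonality at every step.

We show that the answer depends on the formula for $\beta_k$. Let $r$ be the number of failures of (1.4) in the first $k$ iterations. Under Assumption 1.1 and the line search conditions of Section 2, our results are the following.

First, the FR\* and DY\* methods, with a safeguard that adds at most $\log_2k$ restarts, satisfy

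$$\Delta_{k+1}=O\!\left(\frac{LD^2(r+1)}{k^2}\right).\tag{1.5}$$

For bounded $r$ this is the rate of Nesterov's method [13], with $D$ in place of the initial distance to a minimizer. To our knowledge, no accelerated rate has been derived from Powell's test before.

Second, (1.5) is sharp for every $r<k$ when the line search may be inexact and the dimension is unrestricted. Without the safeguard, (1.5) holds until the initial error has been halved, but it can fail afterwards. We find the exact exponent in that case for $r=0$ and exact line searches.

Third, no such bound holds for the HS\* and PRP\* methods. This reverses the usual preference for the numerator $g_{k+1}^Ty_k$.

Section 2 fixes the line search and collects some tools. Section 3 treats the HS and PRP methods, and Section 4 proves the upper bounds for the FR and DY methods. Section 5 establishes their sharpness, and Section 6 concludes.

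## 2 The Wolfe Conditions and Powell's Test

Throughout, the stepsizes satisfy the generalized Wolfe conditions [4]

$$f_{k+1}\le f_k+\delta\alpha_kg_k^Td_k,\tag{2.1}$$

$$\sigma_1g_k^Td_k\le g_{k+1}^Td_k\le-\sigma_2g_k^Td_k,\tag{2.2}$$

with

$$0<\delta<\tfrac12,\quad 0\le\sigma_1<1,\quad 0\le\sigma_2\le\infty,\quad\text{and }\sigma_1+\sigma_2<1\text{ for the FR method}.\tag{2.3}$$

These are the conditions of [11] without the slack that is added there to absorb rounding errors. The values of $\delta,\sigma_1,\sigma_2$ used in the experiments of [11] satisfy (2.3). Acceptable stepsizes exist along every descent direction if $\delta<\sigma_1$. Our proofs only use that the steps taken satisfy (2.1)–(2.2), so we also admit exact line searches, $\sigma_1=\sigma_2=0$.

A *run* is a sequence of iterates produced with such stepsizes. We assume $g_k\ne0$, since otherwise (1.1) is solved. Iteration $k$ *passes* if (1.4) holds. It is *good* if it passes or if $d_k=-g_k$. The restarts divide a run into *cycles*, each beginning with a steepest descent step.

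A good iteration gains a fixed fraction of what a gradient step guarantees, however close $d_k$ is to being orthogonal to $g_k$.

**Lemma 2.1.** *Let Assumption 1.1 hold and put $\nu=\frac\delta2(1-\max\{c,\sigma_1\})^2$. If $g_k^Td_k<0$ and iteration $k$ is good, then*

$$\Delta_k-\Delta_{k+1}\ge\nu\|g_k\|^2/L.\tag{2.4}$$

*Proof.* By a standard inequality for smooth convex functions [13, Theorem 2.1.5] and by (2.1),

$$\frac{\|y_k\|^2}{2L}\le f_{k+1}-f_k-\alpha_kg_k^Td_k\le\frac{\Delta_k-\Delta_{k+1}}{\delta}.$$

If $d_k=-g_k$, then (2.2) gives $\|y_k\|\ge(1-\sigma_1)\|g_k\|$. If (1.4) holds, then $y_k^Tg_{k+1}\ge(1-c)\|g_{k+1}\|^2$. Hence $\|g_{k+1}\|\le\|y_k\|/(1-c)$ and

$$\|g_k\|^2=\|g_{k+1}-y_k\|^2\le\|y_k\|^2+(2c-1)\|g_{k+1}\|^2\le\frac{\|y_k\|^2}{(1-c)^2}.$$

In both cases (2.4) follows. □

**Proposition 2.2.** *Let Assumption 1.1 hold. If a method (1.2) generates descent directions and restarts after every failure of (1.4), then $\Delta_{k+1}\le2LD^2/(\nu k)$.*

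*Proof.* An iteration that is not good is preceded by one that passes. So at least $k/2$ of the first $k$ iterations are good. Convexity gives $\|g_j\|\ge\Delta_j/D$. By (2.4), each good iteration therefore raises $1/\Delta_j$ by at least $\nu/(LD^2)$, and no iteration lowers it. □

Our examples rely on the next two lemmas.

**Lemma 2.3** ([15, Theorem 4])**.** *Suppose that finitely many triples $(x_j,g_j,f_j)\in\mathbb R^n\times\mathbb R^n\times\mathbb R$ satisfy*

$$E_{ij}:=f_i-f_j-g_j^T(x_i-x_j)\ge\frac{\|g_i-g_j\|^2}{2L_0}\quad\text{for all }i,j.\tag{2.5}$$

*Then some convex function $h$ with $L_0$-Lipschitz gradient has $h(x_j)=f_j$ and $\nabla h(x_j)=g_j$ for all $j$.*

**Lemma 2.4.** *Let $h$ be convex with $L_0$-Lipschitz gradient. Suppose that $\|x_j-x_1\|\le R$ for $j\le N$ and that $\nabla h(x_1)^T\nabla h(x_2)=0$. Then some $f$ satisfying Assumption 1.1 with $L=2L_0$ and $D=8R$ has the same values and gradients as $h$ at $x_1,\dots,x_N$.*

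*Proof.* Let $f(x)=h(x)+\frac{L_0}2\max\{0,\|x-x_1\|-R\}^2$. The added term is convex and has an $L_0$-Lipschitz gradient. Moreover, $\|\nabla h(x_1)\|\le\|\nabla h(x_1)-\nabla h(x_2)\|\le L_0R$. If $f(x)\le f(x_1)$ and $s=\|x-x_1\|>R$, the convexity of $h$ gives $(s-R)^2\le2Rs$. Hence $s\le4R$. □

## 3 On HS and PRP methods

With exact line searches the HS\* and PRP\* methods coincide and generate descent directions, so Proposition 2.2 applies. We show that its order cannot be improved even if the test never fails. The iterates will follow a helix over a hexagon. Polygonal trajectories were used for the heavy-ball method in [7].

**Theorem 3.1.** *There is $C>0$, depending only on $c$ and $\delta$, with the following property. For every $k$ there are a function on $\mathbb R^4$ satisfying Assumption 1.1 and a run of $k$ iterations of the HS\* and PRP\* methods, with exact line searches satisfying (2.1), such that every iteration passes and*

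$$\Delta_{k+1}\ge\Delta_1/2,\qquad\Delta_{k+1}\ge C\,LD^2/k.$$

*Moreover, every iteration decreases $f$ by an amount in $[1/3,1]$.*

*Proof.* Let $\rho\in(0,c]$ be small and put $\beta=1-\rho$. Define the positive numbers

$$A=\frac2{3\beta},\qquad B=\frac1{2(1+\beta)}-\frac1{6\beta},\qquad b^2=\frac1{1-\beta^2}-A-B.$$

For all integers $j$, set

$$x_j=\Big(-jb,\ \sqrt A\cos\frac{j\pi}3,\ \sqrt A\sin\frac{j\pi}3,\ \frac{\sqrt B}2(-1)^j\Big),$$

$$d_j=x_{j+1}-x_j,\qquad g_j=\beta d_{j-1}-d_j,\qquad f_j=-j\rho b^2.$$

Then $\Lambda_l:=d_j^Td_{j+l}=b^2+A\cos(l\pi/3)+B(-1)^l$. In particular,

$$\Lambda_0=\frac1{1-\beta^2},\qquad\Lambda_1=\beta\Lambda_0,\qquad\Lambda_2=\Lambda_0-\frac1\beta.$$

It follows that

$$g_{j+1}^Td_j=0,\qquad\|g_j\|^2=-g_j^Td_j=1,\qquad g_j^Tg_{j+1}=\beta(\beta\Lambda_1-\Lambda_2)=\rho.$$

Thus (1.4) holds, and (1.2) holds with $\alpha_j=1$ and $\beta_j=\beta_j^{PRP}=\beta_j^{HS}=\beta$. Note that $\rho b^2\to1/2$ as $\rho\to0$.

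The first coordinate of $g_j$ is $\rho b$, and its contribution to $E_{ij}$ cancels $f_i-f_j$. Hence $E_{ij}$ depends only on $i-j$ modulo 6. If $i\equiv j\pmod 6$, then $E_{ij}=0$ and $g_i=g_j$. Otherwise, as $\rho\to0$,

$$E_{ij}\to\frac23\Big(1-\cos\frac{(i-j)\pi}3\Big)+\frac1{12}\big(1-(-1)^{i-j}\big)\ge\frac13.$$

We now make the first step a steepest descent step. Keep only the indices $j\ge1$, increase $f_1$ by $1/4$, and replace $g_1$ by $\tilde g_1=-d_1/(\beta\Lambda_0)$. The point $x_2$ lies on the steepest descent ray from $x_1$, and $g_2^T\tilde g_1=0$. The next direction is $-g_2-\tilde g_1/\|\tilde g_1\|^2=-g_2+\beta d_1=d_2$, as before. For the modified data and $i,j>1$, we have $E_{1j}\ge1/4$ and

$$E_{i1}=-\frac14+\sum_{l=0}^{i-2}\Big(\frac{\Lambda_l}{\beta\Lambda_0}-\rho b^2\Big).$$

Each summand tends to $1/2$ as $\rho\to0$, uniformly in $l$. Also $\tilde g_1\to0$, $f_1-f_2\to3/4$ and $\tilde g_1^T(x_2-x_1)=-1/\beta\to-1$.

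We can therefore fix $\rho$ so that (2.1) holds at every step, all decreases lie in $[1/3,1]$, all gradients have norm at most 1, and $E_{ij}\ge1/8$ except when $E_{ij}=0$ and $g_i=g_j$. Then (2.5) holds with $L_0=16$. Apply Lemmas 2.3 and 2.4 to the first $4k+1$ triples, with $R=4k\sqrt{\Lambda_0}$. We obtain $LD^2=O(k^2)$ and

$$\Delta_{k+1}\ge f_{k+1}-f_{4k+1}\ge k\ge\Delta_1-\Delta_{k+1}.\qquad\square$$

## 4 On FR and DY methods

In this section, Assumption 1.1 and (2.1)–(2.3) are in force. Let $\chi=1-\sigma_1-\sigma_2$ for the FR method and $\chi=1$ for the DY method. Put

$$q=\frac{1+\sigma_1}{\delta\chi}>2,\qquad\theta=\frac1{q-1},\qquad\gamma=\frac{(1-\sigma_1)\nu(q-2)^2}{128\,q}.\tag{4.1}$$

We first study $m$ iterations of one cycle, numbered $1,\dots,m$, without assuming that they pass. The following lemma restates estimates from the classical convergence proofs [2, 4, 5].

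**Lemma 4.1.** *There are $w_j>0$ such that, with $p_0=0$, $p_j=w_jd_j$ and $W_j=w_1+\dots+w_j$,*

$$p_j=p_{j-1}-w_jg_j,\qquad w_j\|g_j\|^2\ge1-\sigma_1,\qquad-g_j^Tp_j\ge\chi,\qquad\|p_j\|^2\le(1+\sigma_1)W_j.\tag{4.2}$$

*Proof.* Write $a_j=-g_j^Tp_j$ and $t_j=-g_j^Tp_{j-1}$. We show by induction that $\chi\le a_j\le1$. We have $t_1=0$. For $j>1$, the induction hypothesis and (2.2) give $-\sigma_2\le t_j\le\sigma_1$.

For FR, take $w_j=(1-\sigma_1)/\|g_j\|^2$. Then (1.2) becomes the recursion in (4.2), and $a_j=1-\sigma_1+t_j\in[\chi,1]$.

For DY, take $w_j=(1-t_j)/\|g_j\|^2$. For $j>1$ we have $a_{j-1}=1$, so

$$\beta_{j-1}^{DY}d_{j-1}=\frac{\|g_j\|^2p_{j-1}}{p_{j-1}^Ty_{j-1}}=\frac{p_{j-1}}{w_j}.$$

The recursion follows again, and $a_j=1$.

In both cases $\|p_j\|^2-\|p_{j-1}\|^2=w_j(a_j+t_j)\le(1+\sigma_1)w_j$. □

Thus $-p_j$ is a weighted sum of gradients with small norm. Comparing such a sum with $x_j-x^*$ is an idea of Wolfe [16] and of Nemirovsky and Yudin [12]. The difficulty is that the gradients are taken at different points. In [9, 12] this is handled by a condition on the products $g_j^T(x_j-x_1)$. The next lemma shows that (2.1) makes such a condition unnecessary.

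**Lemma 4.2.** *If $\|x_j-x^*\|\le R$ for $j\le m$, then*

$$W_j\Delta_j^q\le U_0:=8\Big(\frac{q-1}{q-2}\Big)^2R^2\Delta_1^{q-2},\qquad j\le m.\tag{4.3}$$

*Proof.* Write $x_{j+1}=x_j+\tau_jp_j$. By (2.1) and (4.2), $\delta\chi\tau_j\le\Delta_j-\Delta_{j+1}$, and so

$$\tau_j\|p_j\|^2\le qW_j(\Delta_j-\Delta_{j+1}).$$

Let $\phi_j=p_j^T(x^*-x_j)$, with $\phi_0=W_0=\tau_0=0$ and $\Delta_0=\Delta_1$. By convexity,

$$\phi_j-\phi_{j-1}=w_jg_j^T(x_j-x^*)-\tau_{j-1}\|p_{j-1}\|^2\ge w_j\Delta_j-qW_{j-1}(\Delta_{j-1}-\Delta_j).$$

Multiply by $\Delta_j^{q-1}$ and use $q\Delta_j^{q-1}(\Delta_{j-1}-\Delta_j)\le\Delta_{j-1}^q-\Delta_j^q$. This gives

$$\Delta_j^{q-1}(\phi_j-\phi_{j-1})\ge W_j\Delta_j^q-W_{j-1}\Delta_{j-1}^q.$$

Summation by parts yields

$$W_j\Delta_j^q\le\phi_j\Delta_j^{q-1}+\sum_{i=1}^{j-1}\phi_i\big(\Delta_i^{q-1}-\Delta_{i+1}^{q-1}\big).\tag{4.4}$$

Let $U=\max_{i\le m}W_i\Delta_i^q$. For $0<t\le\Delta_i$ we have $\phi_i\le R\sqrt{2W_i}\le R\sqrt{2U}\,t^{-q/2}$. Applying (4.4) at an index where the maximum is attained, we get

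$$U\le R\sqrt{2U}\int_0^{\Delta_1}t^{-q/2}(q-1)t^{q-2}\,dt=R\sqrt{2U}\,\frac{2(q-1)}{q-2}\,\Delta_1^{q/2-1}.$$

Hence $U\le U_0$. □

The two lemmas imply that the progress of a cycle depends on the square of its number of good iterations.

**Theorem 4.3.** *Consider the first $m$ iterations of a cycle of the FR or DY method, and let $\|x_j-x^*\|\le R$ for $j\le m$. If at least $\ell$ of these iterations are good, then*

$$\Delta_{m+1}\le\Delta_1\Big(1+\frac{4\gamma\,\ell^2\Delta_1}{LR^2}\Big)^{-\theta}.\tag{4.5}$$

*Proof.* By (2.4) and (4.2), a good iteration has $w_j(\Delta_j-\Delta_{j+1})\ge(1-\sigma_1)\nu/L$. Put $s=(q-1)/2$, so that $q-s=s+1$. The Cauchy-Schwarz inequality gives

$$\frac{(1-\sigma_1)\nu\ell^2}L\le\Big(\sum_{j=1}^mw_j\Delta_j^{q-s}\Big)\Big(\sum_{j=1}^m\frac{\Delta_j-\Delta_{j+1}}{\Delta_j^{s+1}}\Big).$$

By comparison with an integral, the second factor is at most $(\Delta_{m+1}^{-s}-\Delta_1^{-s})/s$. Using (4.3) twice, we bound the first factor by

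$$U_0^{1-s/q}\sum_{j=1}^mw_jW_j^{s/q-1}\le\frac qsU_0^{1-s/q}W_m^{s/q}\le\frac qsU_0\Delta_{m+1}^{-s}.$$

Therefore

$$\frac{(1-\sigma_1)\nu\ell^2}L\le\frac{qU_0}{s^2}\big(\Delta_{m+1}^{-2s}-\Delta_1^{-2s}\big)=\frac{32qR^2}{(q-2)^2\Delta_1}\Big[\Big(\frac{\Delta_1}{\Delta_{m+1}}\Big)^{q-1}-1\Big],$$

which is (4.5). □

We return to whole runs. Under Powell's restart, only the last iteration of a cycle can fail, so $\ell\ge\max\{1,m-1\}\ge m/2$. Let $K$ and $K_+$ be the values of $LD^2/\Delta_j$ at the start of a cycle and $m$ iterations later. Smoothness gives $K\ge2$, and (4.5) with $R=D$ gives

$$K_+\ge K\big(1+\gamma m^2/K\big)^\theta.\tag{4.6}$$

**Corollary 4.4.** *Let the first $k$ iterations of the FR\* or DY\* method, possibly with additional restarts, form cycles of lengths $m_1,m_2,\dots$, the last of which may be unfinished. Then*

$$\Delta_{k+1}\le\Delta_1\Big(1+\frac{\gamma\Delta_1}{LD^2}\sum_im_i^2\Big)^{-\theta}.\tag{4.7}$$

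*If $f$ is $\mu$-strongly convex and $\kappa=L/\mu$, then also*

$$\Delta_{k+1}\le\Delta_1\prod_i\Big(1+\frac{\gamma m_i^2}{2\kappa}\Big)^{-\theta}.\tag{4.8}$$

*Proof.* Let $K_1=LD^2/\Delta_1$. Since $K\ge K_1$, (4.6) implies $K_+^{q-1}\ge K^{q-1}+\gamma m^2K_1^{q-2}$. Summing over the cycles gives (4.7). For (4.8), apply (4.5) to each cycle with $R^2=2\Delta/\mu$, where $\Delta$ is the error at its start. □

By (4.8), every cycle of at least $\sqrt\kappa$ iterations reduces the error by a fixed factor, as in linear CG. If there are no additional restarts, then $\sum m_i^2\ge k^2/(r+1)$, and (4.7) gives (1.5) as long as $\Delta_{k+1}\ge\Delta_1/2$.

To remove this restriction, we end a cycle that reaches a record length and has slowed down. Checks at powers of two appear in [9], and comparisons of successive decreases are familiar from restart schemes for accelerated methods; see [1].

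**Algorithm 4.5** (The Safeguarded CG Method)**.**

Step 0. Given $x_1$, set $k=m=1$, $N=2$ and $d_1=-g_1$.

Step 1. Find $\alpha_k$ satisfying (2.1)–(2.2) and set $x_{k+1}=x_k+\alpha_kd_k$. Stop if $g_{k+1}=0$.

Step 2. Declare a restart if (1.4) fails, or if $m=N$ and

$$f_{k+1-m/2}-f_{k+1}<\tfrac14\big(f_{k+1-m}-f_{k+1-m/2}\big).\tag{4.9}$$

Step 3. If $m=N$, double $N$.

Step 4. If a restart was declared, set $d_{k+1}=-g_{k+1}$ and $m=1$. Otherwise compute $d_{k+1}$ by (1.2) and increase $m$ by one. Increase $k$ by one and return to Step 1.

The safeguard uses neither $L$ nor $D$, and it causes at most $\log_2k$ restarts in $k$ iterations.

**Theorem 4.6.** *Let Assumption 1.1 and (2.3) hold, and put $\omega=5^{1-q}\gamma$. If Algorithm 4.5 is run with the FR or DY formula and (1.4) fails $r$ times in the first $k$ iterations, then*

$$\Delta_{k+1}\le\frac{LD^2}{\omega\sum_im_i^2}\le\frac{(r+5)LD^2}{\omega k^2}.\tag{4.10}$$

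*Proof.* The concave function $(1+5^{q-1}t)^\theta$ is at least $1+t$ at $t=0$ and at $t=4$, hence on $[0,4]$. Taking $t=\omega m^2/K$ in (4.6), we find that

$$K\ge\omega m^2/4\quad\Longrightarrow\quad K_+\ge K+\omega m^2.\tag{4.11}$$

Consider a cycle of length $m$, and let $Q$ be the sum of the squared lengths of the earlier cycles. Assume inductively that $K\ge\omega Q$. The first inequality in (4.10) follows from (4.11) once we show that $K\ge\omega m^2/4$.

If $m\le2$, this holds because $K\ge2\ge\omega$. Otherwise let $N'\ge2$ be the power of two with $m/2\le N'<m$. If an earlier cycle reached length $N'$, then $Q\ge m^2/4$ and we are done.

If none did, then the present cycle was checked at length $N'$, and (4.9) was false because the cycle continued. Let $\Delta$ and $\Delta'$ be the errors at its start and after $N'/2$ iterations. Since the remaining decrease is at most $\Delta'$, we have $\Delta'\ge(\Delta-\Delta')/4$, that is, $\Delta\le5\Delta'$. These $N'/2\ge m/4$ iterations all passed, so (4.5) gives

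$$\Big(1+\frac{\gamma m^2}{4K}\Big)^\theta\le5.$$

Hence $K\ge\omega m^2/4$ in this case too.

It remains to bound $\sum m_i^2$. The cycles ended by (4.9) have lengths that are distinct powers of two, so their total length is at most twice the largest one. There are at most $r+1$ other cycles. The Cauchy-Schwarz inequality gives $k^2\le(4+r+1)\sum m_i^2$. □

Theorem 4.3 does not need the good iterations to be consecutive. One can therefore ignore the failures and count the passes instead.

**Theorem 4.7.** *Let Assumption 1.1 and (2.1)–(2.3) hold. Run the FR or DY method, ending the $i$-th cycle exactly when $2^{i-1}$ of its iterations have passed. If (1.4) fails $r<k$ times in the first $k$ iterations, then*

$$\Delta_{k+1}\le\frac{5LD^2}{\omega(k-r)^2}.$$

*Proof.* Let $\ell_i$ be the number of passes in cycle $i$. By (4.5), both (4.6) and (4.11) hold with $\ell_i$ in place of $m$. Since $\ell_1=1$ and $\ell_i\le2\ell_{i-1}$, induction gives $LD^2/\Delta_{k+1}\ge\omega\sum\ell_i^2$. The completed cycles contain at most twice as many passes as the last of them, and at most one cycle is unfinished. Hence $(k-r)^2\le5\sum\ell_i^2$. □

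This variant has error $O(LD^2/k^2)$ whenever a fixed fraction of its iterations pass. Its iterates differ from those of Algorithm 4.5, so the two values of $r$ need not agree.

## 5 Sharpness Results

The four formulae in (1.3) coincide as long as the line searches are exact and successive gradients are orthogonal. Both examples below have this property except at restarts, so they apply to all four methods. The first shows that the factor $r+1$ in (1.5) is necessary. It is built on a chain function of the kind used in [13].

**Theorem 5.1.** *Let $\sigma_1>0$. There is $C>0$, depending only on $\sigma_1$, with the following property. For all integers $0\le r<k$, there are a function satisfying Assumption 1.1 and a run of $k$ iterations with at most $r$ failures such that*

$$\Delta_{k+1}\ge\Delta_1/2,\qquad\Delta_{k+1}\ge C\,\frac{LD^2(r+1)}{k^2}.$$

*The run is common to the FR\*, DY\*, PRP\* and HS\* methods, with or without the safeguard.*

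*Proof.* Let $m=\lfloor k/(r+1)\rfloor+2$, so that $3\le m\le3k/(r+1)$. Put $\sigma=\min\{\sigma_1,1/2\}$ and $b=\sqrt{1/\sigma-1}$. Let $\varphi(t)$ equal $0$ for $t\le0$, $t^2/2$ for $0\le t\le1$, and $t-1/2$ for $t\ge1$.

On $\mathbb R^{m+1}$, with coordinates $x^{(0)},\dots,x^{(m)}$ and unit vectors $e_0,\dots,e_m$, define

$$u=bx^{(0)},\qquad z_1=x^{(1)}+\varphi(1-u),\qquad z_m=x^{(m)}+\varphi(u),\qquad z_j=x^{(j)}\ \ (1<j<m),$$

$$\xi_j=z_j-z_{j+1},\qquad h=z_m+\sum_{j=1}^{m-1}\varphi(\xi_j).$$

As a function of $z$, $h$ is convex with a 4-Lipschitz gradient, and its partial derivatives in $z_1$ and $z_m$ lie in $[0,1]$. Hence $h$ is convex in $x$, and its gradient is Lipschitz with constant $L_0=4(1+2b^2)+2b^2$. If $\xi_i\le0$ for $i<j$ and $\xi_i\ge1$ for $i\ge j$, then $\nabla h=\nabla z_j$.

Start at any point where

$$u=1,\qquad\xi=(3/2,1,\dots,1).\tag{5.1}$$

For $j<m$, we have inductively $g_j=e_j$ and $d_j=-(e_1+\dots+e_j)$. Moving along $d_j$ lowers $\xi_j$ at unit speed and leaves $u$, $z_m$ and the other $\xi_i$ unchanged. Take $\alpha_1=2$ and $\alpha_j=1$ for $1<j<m$. Each of these steps is exact, decreases $h$ by $\alpha_j/2$, and has $g_j^Tg_{j+1}=0$. They lead to $\xi=(-1/2,0,\dots,0)$ and

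$$g_m=e_m+be_0,\qquad\|g_m\|^2=1/\sigma,\qquad d_m=-g_m-(e_1+\dots+e_{m-1})/\sigma.$$

Take $\alpha_m=\sigma/(1-\sigma)$. The new point has

$$u=0,\qquad\xi=(0,\dots,0,-1/2),\qquad g_{m+1}=e_m.\tag{5.2}$$

This step decreases $h$ by $\frac{1+\sigma}{2(1-\sigma)}=\frac{1+\sigma}2\alpha_m|g_m^Td_m|$, and $g_{m+1}^Td_m=\sigma g_m^Td_m$. So (2.1)–(2.2) hold. Since $g_m^Tg_{m+1}=\|g_{m+1}\|^2$, the test fails and the method restarts.

Consider the isometry $x^{(0)}\mapsto1/b-x^{(0)}$, $x^{(j)}\mapsto x^{(m+1-j)}-j$ for $j\ge1$. It maps $u$ to $1-u$ and $\xi_j$ to $1-\xi_{m-j}$, so it takes (5.2) to (5.1). It changes $h$ only by a constant, because $\varphi(1-t)=\varphi(t)-t+1/2$. The next cycle can therefore be taken as the mirror image of a cycle of the same kind, and so on indefinitely.

The failures occur at the multiples of $m$, so at most $r$ of them are among the first $k$ iterations. Every step has length at most $2\sqrt m$ and decreases $h$ by an amount in $[1/2,3/2]$. In particular, (4.9) never holds. Apply Lemma 2.4 to the first $4k+1$ iterates, with $R=8k\sqrt m$. Then $LD^2=O(k^2m)=O(k^3/(r+1))$, while

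$$\Delta_{k+1}\ge f_{k+1}-f_{4k+1}\ge3k/2\ge\Delta_1-\Delta_{k+1}.\qquad\square$$

Condition (4.9) never holds in the run of Theorem 3.1 either, since its decreases lie in $[1/3,1]$. Thus Theorem 4.6 is false for the HS and PRP formulae.

The second example shows that a safeguard is needed. Its iterates keep turning inside a bounded set while their directions become almost orthogonal to the gradients.

**Theorem 5.2.** *Let $\lambda>\max\{1,2\delta/(1-\delta)\}$. There is $C>0$, depending only on $\delta$ and $\lambda$, with the following property. For every $k$, there are a function satisfying Assumption 1.1 and a run of $k$ iterations, with exact line searches satisfying (2.1), such that $g_j^Tg_{j+1}=0$ for all $j\le k$ and*

$$\Delta_{k+1}\ge C\,LD^2k^{-\lambda}.$$

*The run is common to the FR\*, DY\*, PRP\* and HS\* methods without the safeguard.*

*Proof.* We construct an infinite sequence in a Hilbert space, still writing $a^Tb$ for the inner product, and then use finitely many of its terms. Put $A=\lambda+2$. Since $\delta<\lambda/A$, we can fix $\delta_1\in(\delta,\lambda/A)$.

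*Step 1: the sequence.* Choose $\psi\in C_c^\infty(\mathbb R)$, scaled so that $\psi'$ and $\psi''$ have unit norm in $H=L^2(\mathbb R)$. Let $\Gamma(u)=\psi(\cdot+u)\in H$ and $v=\Gamma'$. The curve $\Gamma$ and all its derivatives are bounded, and $\|v\|=\|v'\|=1$. The function $V(z)=v(u)^Tv(u+z)$ is independent of $u$, smooth, even and compactly supported. It satisfies $V(z)=1-z^2/2+O(z^4)$ and $V(z)<1$ for $z\ne0$.

For $j\ge j_0$, with $j_0$ large, let $\epsilon_j$ be the smallest positive root of $V(\epsilon_j)=(1-2/j)^{A/2}$. Put $u_j=u_{j-2}+\epsilon_j$, starting from $u_{j_0-2}=u_{j_0-1}=0$. Then

$$\epsilon_j=\sqrt{2A/j}\,\big(1+O(1/j)\big),\qquad u_j=\sqrt{2Aj}+O(1).\tag{5.3}$$

Take two orthogonal copies of $H$, and place $P_j=j^{A/2}v(u_j)$ in the copy given by the parity of $j$. The choice of $\epsilon_j$ makes $P_j-P_{j-2}$ orthogonal to $P_{j-2}$. With $x_{j_0}=0$, define

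$$g_j=\frac{P_{j-2}-P_j}{j^A-(j-2)^A},\qquad p_j=P_j+P_{j-1},\qquad\tau_j=j^{1-A},$$

$$x_{j+1}=x_j+\tau_jp_j,\qquad T_j=\sum_{l\ge j}\tau_l,\qquad f_j=\delta T_j.$$

Then $T_j\sim j\tau_j/\lambda$ and $\|g_j\|^2=(j^A-(j-2)^A)^{-1}\le\tau_j/2$. Moreover,

$$p_j=p_{j-1}-\frac{g_j}{\|g_j\|^2},\qquad g_j^Tp_{j-1}=0,\qquad g_j^Tp_j=-1,\qquad g_j^Tg_{j+1}=0.\tag{5.4}$$

*Step 2: the $x_j$ are bounded.* Up to bounded end terms, $x_j$ is a partial sum of $\sum_l(\tau_l+\tau_{l+1})P_l$. By Taylor's formula and (5.3),

$$(\tau_l+\tau_{l+1})P_l=\sqrt{2/A}\;l^{(1-\lambda)/2}\big(\Gamma(u_l)-\Gamma(u_{l-2})\big)+O\big(l^{-(1+\lambda)/2}\big).$$

Since $\lambda>1$, the remainders are summable and the coefficients $l^{(1-\lambda)/2}$ decrease. Summation by parts in each parity class bounds the partial sums of the main terms.

*Step 3: convexity.* Put $B_{ij}=g_j^T(x_j-x_i)$. We claim that for some $J$ and all $i,j\ge J$,

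$$B_{ij}\ge0\quad(i<j),\qquad B_{ij}\ge\delta_1(T_j-T_i)\quad(i>j).\tag{5.5}$$

Fix a large $j$ and let $b_l=-g_j^Tp_l$. Then $B_{ij}=\sum_{l=j}^{i-1}\tau_lb_l$ for $i>j$, and $B_{ij}=-\sum_{l=i}^{j-1}\tau_lb_l$ for $i<j$. Let $l'\in\{l-1,l\}$ have the parity of $j$, and put $z_l=u_{l'}-u_j$. The sequence $z_l$ is nondecreasing, and $b_l=-g_j^TP_{l'}$.

Choose $Z>1$ such that $V(z)=0$ for $|z|\ge Z-1$. Then $b_l=0$ if $|z_l|>Z$. If $|z_l|\le Z$, then $l=j+O(\sqrt j)$ by (5.3). Uniformly for these $l$, as $j\to\infty$,

$$\tau_l\sim\tau_j,\qquad\epsilon_l\sim\epsilon_j,\qquad\|g_j\|\,\|P_{l'}\|\sim\frac1{\epsilon_j},$$

$$\frac{g_l}{\|g_l\|}=\frac{V(\epsilon_l)v(u_l-\epsilon_l)-v(u_l)}{\sqrt{1-V(\epsilon_l)^2}}=-v'(u_l)+o(1).\tag{5.6}$$

Since $v'(u)^Tv(u+z)=-V'(z)$, we obtain $b_l=(-V'(z_l)+o(1))/\epsilon_j$. In this range, $z_l$ advances by $(1+o(1))\epsilon_j$ every two indices. The expressions for $B_{ij}$ are thus Riemann sums. As $2\tau_j/\epsilon_j^2\sim\lambda T_j/A$, we find that, uniformly in $i$,

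$$B_{ij}=\frac\lambda A\,T_j\big(1-V(z_i)+o(1)\big).\tag{5.7}$$

Fix $z_*\in(0,Z)$ with $v'(u)^Tv'(u+z)\ge1/2$ for $|z|\le z_*$. For large $j$, each of the following cases gives (5.5).

- If $|z_i|\le z_*$, then $g_j^Tg_l\ge0$ for every $l$ between $i$ and $j$. This follows from (5.6) for equal parities and from orthogonality otherwise. Hence $b_l-b_{l-1}=g_j^Tg_l/\|g_l\|^2\ge0$. Since $b_{j-1}=0$ and $b_j=1$, we have $b_l\le0$ for $i\le l<j$ and $b_l\ge1$ for $j\le l<i$.
- If $z_*<|z_i|\le Z$, then (5.7) bounds $B_{ij}/T_j$ below by a positive constant, while $|T_j-T_i|=O(\sqrt j\,\tau_j)=o(T_j)$.
- If $|z_i|>Z$, then (5.7) gives $B_{ij}\ge\delta_1T_j$.

*Step 4: the initial direction.* Keep only the indices $j\ge J$. Let $e$ be a unit vector orthogonal to both copies of $H$. Replace $p_j$ by $\tilde p_j=p_j+Me$ and $x_j$ by $\tilde x_j=x_j-MT_je$, which does not change any $B_{ij}$. Next replace $g_J$ by $-\tilde p_J/\|\tilde p_J\|^2$. This changes only $B_{iJ}$, which becomes

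$$\frac{M^2(T_J-T_i)+p_J^T(x_i-x_J)}{M^2+\|p_J\|^2}.$$

By Step 2, this tends to $T_J-T_i\ge\tau_J$ as $M\to\infty$, uniformly in $i>J$. Fix $M$ so large that (5.5) and $\|g_J\|^2\le\tau_J/2$ still hold.

The directions $d_j=\|g_j\|^2\tilde p_j$ now satisfy $d_J=-g_J$. By (5.4), they obey the FR recursion, and $g_{j+1}^Td_j=g_{j+1}^Tg_j=0$ for all $j\ge J$. Also $\tilde x_{j+1}-\tilde x_j=\tau_j\tilde p_j$, and (2.1) holds with equality.

*Step 5: interpolation.* For $i\ne j$, (5.5) gives

$$E_{ij}=\delta(T_i-T_j)+B_{ij}\ge\min\{\delta,\delta_1-\delta\}\,\tau_{\min\{i,j\}},$$

whereas $\|g_i-g_j\|^2\le2\tau_{\min\{i,j\}}$. So (2.5) holds with a fixed $L_0$. Apply Lemmas 2.3 and 2.4 to the triples with $J\le j\le J+2k$, in the finite-dimensional space spanned by their points and gradients. The $\tilde x_j$ are bounded, so $L$ and $D$ can be taken independent of $k$. After $k$ iterations the error is at least

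$$\delta(T_{J+k}-T_{J+2k})\ge\delta k(J+2k)^{-1-\lambda}.\qquad\square$$

For exact line searches, (4.1) gives $\theta=\delta/(1-\delta)$. If no test fails, (4.7) and $\Delta_1\le LD^2$ yield $\Delta_{k+1}=O(LD^2k^{-2\theta})$. Combining this with Proposition 2.2 and Theorem 5.2 gives the exact exponent.

**Corollary 5.3.** *Consider all runs of the FR\* or DY\* method, without the safeguard and in any dimension, for which Assumption 1.1 holds, the line searches are exact and satisfy (2.1) with $\delta<1/2$, and every iteration passes. The supremum of the exponents $\lambda$ for which $\Delta_{k+1}=O(LD^2k^{-\lambda})$ holds uniformly over these runs is*

$$\max\Big\{1,\frac{2\delta}{1-\delta}\Big\}.$$

## 6 Conclusion

On smooth convex functions with bounded level sets, and under the generalized Wolfe conditions, Powell's test certifies acceleration for the safeguarded FR\* and DY\* methods. With inexact line searches and at most $r$ failures in $k$ iterations, their worst-case error has exact order $LD^2(r+1)/k^2$. The test gives no such certificate for the HS\* and PRP\* methods. Without the safeguard, the sufficient decrease parameter enters the exponent of the rate.

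These bounds are a posteriori: they convert the observed number of failures into a guarantee, but do not predict that number. We have not optimized the constants, and the constant in Theorem 4.6 grows exponentially with $q$. It remains to find classes of nonquadratic functions on which failures are provably rare, and to test whether the counting rule of Theorem 4.7 helps in computation.
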